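# Learning Equitable Dialogue from Biased Data with Few Attribute Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A dialogue system trained on an imbalanced corpus may concentrate its mistakes on the rare group. Sicilia and Alikhani (2023) bound this effect. When the rare group has proportion $\beta$, their guarantee can be $(1-\beta)/\beta$ times worse than the best model in the class $\Theta$, however large the corpus. Reweighting removes this factor, but it needs the protected attribute of every training dialogue. Under the same assumptions, we obtain the factor $1+\epsilon$ with optimal data efficiency. For demographic and accuracy parity scores, our learner reads only $O(\ln|\Theta|/(\beta\epsilon^2))$ attributes, regardless of corpus size. We prove matching lower bounds for every combination of corpus size and annotation budget. We also show that learners which select or average models can need exponentially more attributes. Finally, we show that the best factor attainable with no attributes is exactly $1/(2\beta)$.

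## 1 Introduction

Dialogue corpora mention some groups far more often than others. A generator can therefore imitate a corpus well on average while serving a rare group poorly. Sicilia and Alikhani (2023) study this problem through the *test divergence* between generated and goal dialogues. Their main theorem bounds the divergence from an equitable goal by the divergence on a biased corpus, inflated by $1/(2\beta)$.

The known remedy for this inflation is to reweight the corpus (Cortes et al., 2010; Aghbalou et al., 2024). Reweighting requires a protected attribute for each of the $m$ training dialogues, and such labels are costly and sensitive. We show that most of them are unnecessary. Our contributions are as follows:

1. We prove a computable learning bound within a factor $1+\epsilon$ of the best model, using a number of attribute labels that does not grow with $m$ (Thm. 1).
2. We determine the optimal excess divergence for every corpus size and annotation budget, up to absolute constants (Thm. 2).
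3. We prove that no method returning a model, or a fixed mixture of models, can match this, however it chooses its labels (Thm. 3).
4. We find the optimal approximation factor when no labels are available (Thm. 4).

| Method | Attribute labels | Factor over best model | Additive term |
|---|---|---|---|
| Sicilia and Alikhani (2023) | $0$ | $(1-\beta)/\beta$ | $O(\beta^{-1}\sqrt{L/m})$ |
| Reweighting | $m$ | $1+\epsilon$ | $O(L/(\beta\epsilon m))$ |
| Thm. 1 | $O(L/(\beta\epsilon^2))$ | $1+\epsilon$ | $O(L/(\beta\epsilon m))$ |
| Thm. 4 | $0$ | $(1+\epsilon)/(2\beta)$ | $O(L/(\beta\epsilon m))$ |

*Table 1: Guarantees for demographic and accuracy parity scores at confidence $1-\delta$. Here $\epsilon\le1$ and $L\asymp\ln(|\Theta|/\delta)$.*

The idea behind Thm. 1 is to request an attribute about as often as the current models make a mistake. This leaves little information about dialogues on which only a few models fail. But a model that fails where most succeed must produce text unlike theirs. The generator can detect this without a human reference and discount that text.

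We review the setting and earlier work in §2, present the results in §3, and conclude in §4. Proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Test Divergence and Biased Data

**Test Divergence.** We use the framework of Sicilia and Alikhani (2022, 2023). A *generator* $f$ maps a context to a distribution over dialogues. A finite set $\Theta$ indexes given generators $\mathbb P_\theta$, which we call *models*. For a test $h$ with values in $[0,1]$,

$$\mathbf{TD}_{\mathbb G}(f)=\mathbf E\,|h(D,A)-h(\hat D,A)|,\qquad (C,D)\sim\mathbb G,\quad A\sim\mathbb A(C),\quad \hat D\sim f(C).$$

Here $A\in\{0,1\}$ is the protected attribute, and $D,A,\hat D$ are independent given the context $C$. We write $\mathbf{TD}^*=\min_{\theta\in\Theta}\mathbf{TD}_{\mathbb G}(\theta)$.

**Assumptions.** The goal $\mathbb G$ is *equitable*: both attribute values have probability $1/2$, and a fixed score $s(D,A)$ has the same mean in both groups. The sample $\mathbb S=(C_t,D_t,A_t)_{t\le m}$ is i.i.d. from a human distribution $\mathbb H$, with attributes drawn from $\mathbb A$. We assume that $\mathbb H$ and $\mathbb G$ share the law of $D$ given $C$ (*context-awareness*) and the law of $C$ given $A$ (*context-preservation*). We call such a problem *admissible*, and set $\beta=\min_a\Pr_{\mathbb H}(A=a)>0$.

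Under these assumptions, $(C,D,\hat D)$ given $A$ has the same law under $\mathbb G$ and $\mathbb H$. Hence, for every generator,

$$\mathbf{TD}_{\mathbb G}(f)=\mathbf E_{\mathbb H}\big[w(A)\,|h(D,A)-h(\hat D,A)|\big],\qquad w(a)=\frac1{2\Pr_{\mathbb H}(A=a)}.\tag{1}$$

The two weights are $w_-=\frac1{2(1-\beta)}\ge\frac12$ and $w_+=\frac1{2\beta}$.

**The Existing Bound.** Thm. 3.2 of Sicilia and Alikhani (2023) states that, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy

$$\mathbf{TD}_{\mathbb G}(\theta)\le\frac1{2\beta}\left(\mathbf{TD}_{\mathbb S}(\theta)+\sqrt{\frac{\log|\Theta|+\ln(2/\delta)}{2m}}\right),\tag{2}$$

where $\mathbf{TD}_{\mathbb S}$ is the empirical divergence. By Eq. (1), $\mathbf{TD}_{\mathbb H}\le2(1-\beta)\mathbf{TD}_{\mathbb G}$. Minimizing $\mathbf{TD}_{\mathbb S}$ therefore gives the first row of Table 1. Their Thm. 3.1 adds that, when $h=s$, a generator's *parity gap* (the difference between its mean scores in the two groups) is at most $2\mathbf{TD}_{\mathbb G}$.

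### 2.2 Related Works on Imbalance and Annotation

Cortes et al. (2010) give learning bounds for importance weighting. The closest improvement on Eq. (2) is due to Aghbalou et al. (2024), who show for imbalanced classification that balanced risk minimization has effective sample size $\beta m$. For a finite class, Bernstein's inequality puts this in the form of the second row of Table 1. Chatterji et al. (2022) prove that undersampling is optimal in a nonparametric setting. All these methods observe every training weight or group label. Multi-group learning (Tosh and Hsu, 2022; Okoroafor, 2026) likewise treats groups as known functions of the input.

Other work limits access to the attribute. Hashimoto et al. (2018) minimize a worst-case risk over unobserved groups, and Awasthi et al. (2021) sample attributes actively to evaluate a given classifier. In label-efficient prediction (Cesa-Bianchi et al., 2005; Castro et al., 2023), the outcome is hidden. For binary classification with hidden outcomes, Hanneke (2025) shows that active learning reduces the leading term of the label complexity by a factor proportional to the best error rate. Thm. 2 finds an analogous saving when outcomes are visible and their *weights* are hidden. To our knowledge, the optimal rates for this problem were not known.

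Our proofs use several existing ideas:

- multiplicative weights and online-to-batch conversion (Littlestone and Warmuth, 1994; Cesa-Bianchi et al., 2004);
- damped importance weights (Neu, 2015; Sakhi et al., 2024);
- the sensitivity bound for points in a metric space (Langberg and Schulman, 2010).

The new step is to apply sensitivities to *candidate outputs at generation time*, where they compensate for the bias of the damped weights. Thm. 4 uses an approachability argument in the style of Blackwell (1956). Its gap between selecting and combining models resembles the one found for density estimation by Bousquet et al. (2019).

## 3 Learning Equity with Few Attribute Labels

### 3.1 Formal Definitions for Annotation

**Definition 1 (Budget).** A learner with *budget* $q$ sees all pairs $(C_t,D_t)$ and adaptively reads at most $q$ of the attributes $A_t$. It knows $h$ and the two group proportions, and it can sample from each model. It does not know $\mathbb A$. It returns a generator, which receives only a context. The learner is *selecting* if this generator is always a mixture of models with weights that do not depend on the context.

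Empirical risk minimization over $\Theta$ is selecting, whether it uses the original, reweighted, downsampled or augmented data.

**Definition 2 (Agreement).** Let $\rho_a(D,D')=|h(D,a)-h(D',a)|$ and $\rho=\max(\rho_0,\rho_1)$. The *agreement* of $h$ is the largest $\lambda\in[0,1]$ with $\min(\rho_0,\rho_1)\ge\lambda\rho$ everywhere.

The distance $\rho$ obeys the triangle inequality and can be computed without the attribute. Both kinds of score considered by Sicilia and Alikhani (2023) have $\lambda=1$. A demographic parity score, such as toxicity, does not depend on $a$. The accuracy parity score is $|a-v(D)|$, where $v$ indicates a mention of the attribute, and it gives $\rho_0=\rho_1=|v(D)-v(D')|$.

### 3.2 A Sharper Learning Bound

**Theorem 1.** *Let $\epsilon>0$ and $\delta\in(0,1)$. Put $\bar\epsilon=\min(\epsilon,1)$ and $L=\ln|\Theta|+2\ln(3/\delta)$. For any test, there is a learner with budget*

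$$\min\left\{m,\ \left\lceil\frac{900\,L}{\lambda\beta\epsilon\bar\epsilon}\right\rceil\right\},$$

*and with budget $0$ if $\lambda\beta\epsilon\ge2$, that returns a generator $\hat f$ and a number $\hat R$. On every admissible problem, with probability at least $1-\delta$,*

$$\mathbf{TD}_{\mathbb G}(\hat f)\ \le\ \hat R\ \le\ \underbrace{(1+\epsilon)\,\mathbf{TD}^*}_{\text{best model}}+\underbrace{\frac{8L}{\beta\bar\epsilon m}}_{\text{data efficiency}}.\tag{3}$$

When $\lambda=0$, the budget is read as $m$. No saving is possible in general for such tests (see the remark in Appendix A.3).

**Trimmed Generation.** Fix $\gamma\in(0,1]$ and a positive probability vector $p$ on $\Theta$. Given a context, the generator $f_p$ draws one candidate $\hat D_\theta$ from each model. It measures how far each candidate lies from the others:

$$o(\theta)=\sum_{\theta'}p(\theta')\rho(\hat D_\theta,\hat D_{\theta'}),\qquad \bar o=\sum_\theta p(\theta)o(\theta),\qquad \kappa(\theta)=1+\frac{2o(\theta)}{\bar o},$$

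with $0/0=0$. It returns $\hat D_\theta$ with probability proportional to $p(\theta)/(1+\gamma\kappa(\theta))$.

**Training.** The algorithm accepts any cost $c(D,A,\hat D)$ with $c_-\rho(D,\hat D)\le c\le c_+\rho(D,\hat D)$, for constants $0\le c_-\le c_+$ and $c_+>0$. For $\epsilon\le1$, we use the weighted difference in Eq. (1). Set $\eta=\gamma/c_+$ and let $p_1$ be uniform. For $t=1,2,\dots$:

1. Draw candidates for $C_t$. Compute $\ell_t(\theta)=\rho(D_t,\hat D_{t,\theta})$ and $\bar\ell_t=\sum_\theta p_t(\theta)\ell_t(\theta)$.
2. Draw $Q_t\sim\mathrm{Bernoulli}(\bar\ell_t)$. If $Q_t=1$, read $A_t$ to obtain $c_t(\theta)=c(D_t,A_t,\hat D_{t,\theta})$.
3. Set $p_{t+1}(\theta)\propto p_t(\theta)/(1+x_t(\theta))$, where

$$x_t(\theta)=\eta\left[c_-\ell_t(\theta)+\frac{Q_t}{\bar\ell_t}\big(c_t(\theta)-c_-\ell_t(\theta)\big)\right].$$

The second term is zero when $Q_t=0$. Stop after the first round $T$ at which $T=m$ or $\sum_{t\le T}Q_t\ge9c_+L/(c_-\gamma^2)$. Return the uniform mixture $\hat f$ of $f_{p_1},\dots,f_{p_T}$, together with

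$$\hat R=(1+3\gamma)\,\frac{\ln(3/\delta)-\ln Z_T}{\eta T},\qquad Z_t=\frac1{|\Theta|}\sum_\theta\prod_{i\le t}\frac1{1+x_i(\theta)}.$$

**Takeaways.** Like Eq. (2), the bound $\hat R$ is computed from the training data. When $h=s$, it certifies a parity gap of at most $2\hat R$. Whenever Eq. (2) holds, its right side is at least $\mathbf{TD}^*$. So $\hat R$ is never worse, apart from the factor $1+\epsilon$ and the $O(1/m)$ term. On the problems used for Thm. 4(c), it is better by a factor approaching $(1-\beta)/\beta$.

### 3.3 The Value of an Attribute Label

Fix $\beta$, $m$, $q$, a class size $N$ and a level $\tau$. Let $\mathcal E$ be the infimum of the numbers $x$ with the following property. For every test with $\lambda=1$ and every class with $|\Theta|\le N$, some learner with budget $q$ attains $\mathbf{TD}_{\mathbb G}(\hat f)\le\mathbf{TD}^*+x$ with probability at least $9/10$, on all admissible problems with minority proportion $\beta$ and $\mathbf{TD}^*\le\tau$.

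**Theorem 2.** *Let $\beta\le1/3$, $0<\tau\le1/8$, $N\ge2$ and $d=\ln N$. For all integers $m\ge1$ and $q\ge0$, up to absolute constants,*

$$\mathcal E\asymp\min\left\{1,\ \sqrt{\frac{\tau d}{\beta n}}+\frac d{\beta n}\right\},\qquad n=\min\left\{m,\ \frac{q+d}{\tau}\right\}.$$

Labeling a fraction $\tau$ of the corpus therefore gives the same rate as labeling all of it.

> *One well-chosen attribute label is worth about $1/\tau$ fully annotated dialogues.*

**Why Selection Is Not Enough.** A better way of choosing labels cannot give reweighting the same guarantee.

**Theorem 3.** *Let $\beta\le1/3$ and $0<\epsilon\le1/128$, and let $K\ge4$ and $k,m\ge1$ be integers. There are a test with $\lambda=1$, a class of $K^k$ models, and a family of admissible problems with $\frac1{4K}\le\mathbf{TD}^*\le\frac1{2K}$ with the following property. Any selecting learner that attains $(1+\epsilon)\mathbf{TD}^*$ with probability at least $9/10$ on all of them has budget $\Omega(kK/(\beta\epsilon^2))$.*

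**Takeaways.** For large $m$, Thm. 1 solves these problems with $O(k\ln K/(\beta\epsilon^2))$ labels. At $k=1$, selection needs a budget linear in $|\Theta|$, while trimmed generation needs a logarithmic one.

### 3.4 Learning without Attribute Labels

When $\lambda=1$, Eq. (2) uses no attribute labels. Its approximation factor can be improved under that restriction as well.

**Theorem 4.** *Let $\beta<1/2$.*

*(a) For any test with $\lambda=1$ and any $\epsilon\in(0,1]$, a learner with budget $0$ achieves, on every admissible problem and with probability at least $1-\delta$,*

$$\mathbf{TD}_{\mathbb G}(\hat f)\le\frac{1+\epsilon}{2\beta}\,\mathbf{TD}^*+\frac{2\ln(|\Theta|^2/\delta)}{\beta\epsilon m}.$$

*This holds simultaneously for all attributes and goals that are admissible for $\mathbb H$ and have minority proportion at least $\beta$.*

*(b) Let $F<1/(2\beta)$. For every $m$, there are a test with $\lambda=1$ and two models such that every learner with budget $0$ has $\mathbf{TD}_{\mathbb G}(\hat f)>F\cdot\mathbf{TD}^*$ with probability above $1/3$ on some admissible problem. Here $\mathbf{TD}^*$ is positive and does not depend on $m$.*

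*(c) For selecting learners and $N$ models, (b) holds for every $F<(1-2/N)(1-\beta)/\beta$.*

**Takeaways.** For large classes, the factor implied by Eq. (2) is the best that selection can offer. Combining models divides it by $2(1-\beta)$, and no method does better. The generator in (a) sorts its candidates by test score and samples from the middle of the list. As $\beta\to0$, it samples from the weighted interquartile range.

## 4 Conclusions

We strengthened the bound for learning equitable dialogue from biased data and determined how much annotation the improvement requires. Without attribute labels, the optimal approximation factor is $1/(2\beta)$. A label budget independent of the corpus size brings it down to $1+\epsilon$. Both guarantees require going beyond the selection of a model or a fixed mixture.

## Limitations

Our results are theoretical, and we report no experiments. The guarantees concern the generator we construct, whereas Eq. (2) bounds each model in $\Theta$. That generator draws a complete candidate from every model. This is expensive for large classes and requires a simulated partner in interactive tasks. We assume the group proportions are known, and we request labels sequentially. The tight rate in Thm. 2 is proved for $\lambda=1$, $\beta\le1/3$, $\tau\le1/8$ and constant confidence.

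## Ethics Statement

Reading fewer attributes reduces the amount of sensitive data collected, but it is not a privacy guarantee. Our learner requests labels where models fail, so poorly served groups may be asked more often. The equity guarantees concern only the chosen score.

## A Proofs and Technical Details

### A.1 Proof of Thm. 1

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**Lemma 1.** *Fix $p$ and the candidates, and let $\pi(\theta)$ be the probability that $f_p$ picks candidate $\theta$. For any dialogue $D$, put $\ell(\theta)=\rho(D,\hat D_\theta)$ and $\bar\ell=\sum_\theta p(\theta)\ell(\theta)$. Then*

$$\ell(\theta)\le\kappa(\theta)\bar\ell\qquad\text{and}\qquad\frac{p(\theta)}{1+\gamma\kappa(\theta)}\ge\frac{\pi(\theta)}{1+3\gamma}.$$

*Proof.* Averaging the triangle inequality over $p$ gives $\ell(\theta)\le\bar\ell+o(\theta)$ and $\bar o\le2\bar\ell$. If $\bar o=0$, then every $o(\theta)$ is zero. Otherwise $o(\theta)\le2\bar\ell\,o(\theta)/\bar o$. This proves the first claim.

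Next, $\sum_\theta p(\theta)\kappa(\theta)\le3$. By Jensen's inequality, the normalizing sum $\sum_\theta p(\theta)/(1+\gamma\kappa(\theta))$ is at least $1/(1+3\gamma)$. This proves the second claim. ∎

For a cost $c$, let $R(f)=\mathbf E_{\mathbb H}\,c(D,A,\hat D)$ with $\hat D\sim f(C)$. Let $\theta^*$ minimize $R$ over $\Theta$, with value $R^*$.

**Claim.** *With probability at least $1-\delta$, the algorithm of §3.2 satisfies*

$$R(\hat f)\le\hat R\le(1+3\gamma)\left((1+\gamma)R^*+\frac{c_+L}{\gamma m}\right).$$

*Proof.* For the analysis, continue the updates through round $m$. Write $\mathbf E_t$ for expectation given the first $t-1$ rounds, and put $\zeta=\ln(3/\delta)$. Let $\kappa_t$ and $\pi_t$ be the quantities of Lemma 1 in round $t$.

The average of $x_t(\theta)$ over $Q_t$ alone is $\eta c_t(\theta)$. Moreover,

$$\eta c_-\ell_t(\theta)\le x_t(\theta)\le\gamma\kappa_t(\theta).\tag{4}$$

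For the upper bound, $\bar\ell_t\le1$ gives $x_t(\theta)\le\eta c_t(\theta)/\bar\ell_t\le\gamma\ell_t(\theta)/\bar\ell_t$, and Lemma 1 applies. If $\bar\ell_t=0$, then $\ell_t$, $c_t$ and $x_t$ vanish, so both statements still hold.

*The generator.* By definition,

$$\frac{Z_t}{Z_{t-1}}=1-\sum_\theta p_t(\theta)\frac{x_t(\theta)}{1+x_t(\theta)}.\tag{5}$$

Apply Eq. (4), average over $Q_t$, and use Lemma 1:

$$\mathbf E_t\frac{Z_t}{Z_{t-1}}\le1-\eta\,\mathbf E_t\sum_\theta\frac{p_t(\theta)c_t(\theta)}{1+\gamma\kappa_t(\theta)}\le1-\frac{\eta}{1+3\gamma}\,\mathbf E_t\sum_\theta\pi_t(\theta)c_t(\theta).$$

The last expectation equals $R(f_{p_t})$. Thus $Z_t\exp\big(\frac\eta{1+3\gamma}\sum_{i\le t}R(f_{p_i})\big)$ is a supermartingale. With probability at least $1-\delta/3$, its logarithm is at most $\zeta$ for all $t$. At $t=T$, this says $R(\hat f)\le\hat R$.

*The best model.* We have $\mathbf E_t[1+x_t(\theta^*)]=1+\eta R^*\le e^{\eta R^*}$. So, with probability at least $1-\delta/3$, we have $\sum_{i\le t}\ln(1+x_i(\theta^*))\le\eta tR^*+\zeta$ for all $t$. Keeping only the term $\theta^*$ in $Z_T$ yields

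$$\zeta-\ln Z_T\le\eta TR^*+L,\qquad\text{so}\qquad\hat R\le(1+3\gamma)\left(R^*+\frac L{\eta T}\right).\tag{6}$$

If $T=m$, this proves the claim.

*Early stopping.* The average of $e^{Q_t}$ over $Q_t$ is $1+(e-1)\bar\ell_t\le e^{2\bar\ell_t}$. So, with probability at least $1-\delta/3$, we have $\sum_{i\le t}Q_i\le2\sum_{i\le t}\bar\ell_i+\zeta$ for all $t$.

Suppose $T<m$. Then $c_->0$, and we put $B=c_+/c_-$. Since $\eta c_-\le1$, Eqs. (4) and (5) give

$$-\ln Z_T\ge\frac{\eta c_-}2\sum_{t\le T}\bar\ell_t=\frac\gamma{2B}\sum_{t\le T}\bar\ell_t.$$

Combining this with the stopping rule and Eq. (6),

$$\frac{9BL}{\gamma^2}\le\sum_{t\le T}Q_t\le\frac{4B}\gamma(\eta TR^*+L)+L\le\frac{4B}\gamma\,\eta TR^*+\frac{5BL}{\gamma^2}.$$

Hence $L/(\eta T)\le\gamma R^*$, and Eq. (6) proves the claim again. A union bound covers the three events. ∎

**Choice of Cost.** Let $c_{\mathbb G}=w(A)\rho_A(D,\hat D)$. Its expectation is $\mathbf{TD}_{\mathbb G}$ by Eq. (1), and $\frac\lambda2\rho\le c_{\mathbb G}\le\frac1{2\beta}\rho$. Take $\gamma=\bar\epsilon/5$. Then $(1+3\gamma)(1+\gamma)\le1+\bar\epsilon$, and the claim gives

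$$R(\hat f)\le\hat R\le(1+\bar\epsilon)R^*+\frac{8c_+L}{\bar\epsilon m}$$

using at most $\lceil225c_+L/(c_-\bar\epsilon^2)\rceil$ labels. There are three cases.

- If $\epsilon\le1$, use $c=c_{\mathbb G}$, $c_-=\lambda/2$ and $c_+=1/(2\beta)$.
- If $\epsilon>1$ and $\lambda\beta\epsilon<2$, use $c=c_{\mathbb G}+\frac{\lambda(\epsilon-1)}4\rho$, $c_-=\frac{\lambda(1+\epsilon)}4$ and $c_+=1/\beta$. Here $c_{\mathbb G}\le c\le\frac{1+\epsilon}2c_{\mathbb G}$.
- If $\lambda\beta\epsilon\ge2$, use $c=\rho/(2\beta)$ and $c_-=c_+=1/(2\beta)$. Here $c_{\mathbb G}\le c\le\frac\epsilon2c_{\mathbb G}$. This cost does not involve $A$, so no attribute is read.

In each case, $\mathbf{TD}_{\mathbb G}\le R$, $(1+\bar\epsilon)R^*\le(1+\epsilon)\mathbf{TD}^*$ and $c_+\le1/\beta$. The number of labels is within the stated budget. This proves Thm. 1. ∎

### A.2 Tools for the Lower Bounds

A *table* is a law of $(J,Y,A)$, where $J$ is one of finitely many cells, $Y$ is a bit, and $\Pr(A=1)=\beta$. Models map cells to bits. A *rule* is a randomized map of this kind, with risk $\mathbf E[w(A)\mathbf 1\{\text{answer}\ne Y\}]$. A table learner sees the pairs $(J_t,Y_t)$, reads attributes within its budget, and returns a rule. Each table below has a spare cell that takes the unassigned mass of both groups. In that cell, $Y=0$ and every model answers $0$.

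In a table, $Y$ and $A$ may be dependent given $J$. The next lemma turns tables into admissible problems.

**Lemma 2.** *Fix $m$, $q$ and a finite family of tables with common models, indexed by a uniform variable $\sigma$. Suppose every table learner has excess risk at least $x$ with probability at least $u$. Let $x'<x$ and $u'<u$. Then there is a family of admissible problems, with $\lambda=1$ and the same model risks, such that every learner has excess above $x'$ with probability above $u'$ on some member. The same holds with both statements restricted to selecting learners.*

*Proof.* The context is $(J,X,I,U)$, with independent coordinates. Here $X$ is a fair bit, $I$ is uniform on $\{1,\dots,M\}$, and $U$ is uniform on $[0,1)$. Let $\Phi_{\sigma,j}$ map the uniform law to the law of $(Y,A)$ given $J=j$ in table $\sigma$. For $\omega\in[0,1)^M$, define $\mathbb H$ and $\mathbb A$ by

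$$(Y,A)=\Phi_{\sigma,J}\big((U+\omega_I)\bmod1\big),\qquad D=Y\oplus X.$$

Model $\theta$ outputs $\theta(J)\oplus X$, and $h(D,a)=s(D,a)=D$. Let $\mathbb G$ be $\mathbb H$ reweighted by $w(A)$. Both $D$ and $A$ are functions of the context, and $D$ is a fair bit within each group. So the problem is admissible, and each model's divergence equals its table risk.

Now draw $\omega$ uniformly. With probability at least $1-m^2/M$, the sampled indices $I_t$ are distinct. Conditional on this event, the variables $(X_t,I_t,U_t)_t$ are independent of $\sigma$ and $(J_t,Y_t,A_t)_t$. A table learner can therefore generate them itself and simulate the given learner. It converts the resulting generator $f$ into a rule $\bar f$ by drawing fresh $(X,I,U)$ and adding $X$ modulo 2 to the output. This conversion preserves mixtures of models.

Condition on $\sigma$, the sample, $f$, and the shifts $\omega_i$ at sampled indices. Then $\mathbf{TD}_{\mathbb G}(f)$ is an average of $M$ independent terms in $[0,w_+]$, one for each index $i$. For every unsampled $i$, the mean of the term is the table risk of $\bar f$ given $I=i$. By Chebyshev's inequality, $\mathbf{TD}_{\mathbb G}(f)$ minus the risk of $\bar f$ tends to zero in probability as $M\to\infty$, uniformly over learners. For large $M$, the conclusion thus holds on average over $(\sigma,\omega)$, and hence for some pair. ∎

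**Lemma 3.** *Let $\sigma$ be uniform on $\{0,1\}^k$, and suppose the learner's observations carry at most $k/8$ nats of information about $\sigma$. Let $z_j$ be the probability that its rule answers $1-\sigma_j$ in cell $j$, and let $\bar z=\frac1k\sum_jz_j$. Then $\Pr(\bar z\ge1/8)\ge1/7$.*

*Proof.* By Fano's and Pinsker's inequalities, the information about $\sigma_j$ is at least $2(\frac12-\mathbf Ez_j)^2$. The bits are independent, so these quantities sum to at most $k/8$. Jensen's inequality gives $\mathbf E\bar z\ge1/4$. Since $\bar z\le1$, the result follows. ∎

We also use the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Put $\alpha=\beta/2$ and $\bar w=(1-\alpha)w_-+\alpha w_+$. For $\beta\le1/3$,

$$\tfrac12\le\bar w\le1,\qquad w_+-w_-\ge\frac1{4\beta}.\tag{7}$$

### A.3 Proof of Thm. 2

Write $\Psi(n)=\sqrt{\tau d/(\beta n)}+d/(\beta n)$.

**Upper Bound.** Take $\delta=1/10$, so that $L\le11d$. Put $r=d/(q+d)$, and apply Thm. 1 with

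$$\epsilon=20000\left(\sqrt{r/\beta}+r/\beta\right)+\sqrt{d/(\beta m\tau)}.$$

If $q<d$, then $\beta\epsilon\ge2$ and no label is read. Otherwise, $\beta\epsilon\bar\epsilon\ge20000r$ shows that at most $\lceil9900(q+d)/20000\rceil\le q$ labels are read. The excess is at most

$$\epsilon\tau+\frac{8L}{\beta m}+\frac{8L}{\beta\epsilon m}=O\Big(\Psi(m)+\Psi\big((q+d)/\tau\big)\Big).$$

It is also at most $1$.

For the lower bounds, let $k=\lfloor\log_2N\rfloor\ge d/2$. We use cells $1,\dots,k$, all $2^k$ answer patterns as models, and a uniform $\sigma\in\{0,1\}^k$.

**Limited Dialogues.** Put the whole majority in the spare cell. Given $A=1$, let $(j,y)$ have probability $(2\tau+g)/k$ if $y=\sigma_j$, and $2\tau/k$ otherwise, where

$$g=\min\left\{\tfrac12,\ \max\big(x,2\sqrt{\tau x}\big)\right\},\qquad x=\frac k{8\beta m}.$$

These probabilities sum to $4\tau+g\le1$. Model $\sigma$ is optimal, with risk $\tau$, and a rule has excess at least $\bar zg/2$.

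The $\chi^2$ divergence of each table from the average table is $\beta g^2/(4\tau+g)\le\beta x$. So even the fully annotated sample carries at most $m\beta x=k/8$ nats about $\sigma$. By Lemma 3, the excess is at least $g/16=\Omega(\min\{1,\Psi(m)\})$ with probability at least $1/7$.

**Limited Labels.** Now put $r=k/(q+k)$, $\mu=\tau/\bar w\in[\tau,2\tau]$, and

$$g=\min\left\{\frac\beta{4\tau},\ \max\left(\frac r{16},\frac{\sqrt{\alpha r}}4\right)\right\}.$$

Give each pair $(j,y)$ probability $\mu/k$. Given that pair, let $A=1$ with probability $\alpha+g$ if $y=\sigma_j$, and with probability $\alpha$ otherwise. This uses minority mass $\mu(\beta+g)\le\beta$ and majority mass at most $2\mu\le1/2$, so the table exists. Model $\sigma$ is optimal, with risk $\mu\bar w=\tau$. By Eq. (7), a rule has excess at least

$$\bar z\mu g(w_+-w_-)\ge\frac{\bar z\tau g}{4\beta}.$$

The pairs $(J_t,Y_t)$ are independent of $\sigma$, and labels from the spare cell carry no information. Given $\sigma$ and all earlier observations, any other new label is Bernoulli with parameter $\alpha$ or $\alpha+g$. Its conditional information about $\sigma$ is at most its mean divergence from any fixed reference law. With reference $\mathrm{Bernoulli}(\alpha+g)$, and since $\alpha+g\le1/2$, this is at most

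$$\mathrm{kl}(\alpha,\alpha+g)\le\frac{2g^2}{\alpha+g}\le2\min\left(g,\frac{g^2}\alpha\right)\le\frac r8.$$

By the chain rule, the total information is at most $qr/8\le k/8$. By Lemma 3, with probability at least $1/7$ the excess is at least

$$\frac{\tau g}{32\beta}=\Omega\Big(\min\big\{1,\Psi\big((q+d)/\tau\big)\big\}\Big).$$

Lemma 2 transfers both lower bounds to admissible problems. Taking the larger proves the theorem. ∎

**Remark on $\lambda=0$.** Change the test and score to $h(D,0)=1/2$ and $h(D,1)=D$. Majority errors now cost nothing, and the proof of Lemma 2 is unchanged. In the last construction, take $\alpha=0$, $\mu=1/4$ and $g=\min(r/16,\beta)$. Then $\mathbf{TD}^*=0$ and the information bound still holds. With probability at least $1/7$, the excess is at least $g/(64\beta)=\Omega(\min\{1,d/(\beta(q+d))\})$, for any $m$. So, for this test, a nontrivial guarantee of order $d/(\beta m)$ requires $q+d=\Omega(m)$.

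### A.4 Proof of Thm. 3

We adapt the change-of-measure argument of Auer et al. (2002). Use $k$ blocks of $K$ cells, with each cell of probability $1/(2kK)$, and let $Y=0$ everywhere. A model $\theta\in\{1,\dots,K\}^k$ answers $1$ exactly in cell $\theta_j$ of each block $j$.

Draw $\sigma$ uniformly from the models, and put $g=64\beta\epsilon\le\beta/2$. The minority probability is $\alpha$ in cell $\sigma_j$ of block $j$, and $\alpha+g$ in the block's other cells. This uses minority mass at most $\beta/2$ and majority mass at most $1/2$. Model $\sigma$ is optimal, with risk $\tau=\bar w/(2K)\in[\frac1{4K},\frac1{2K}]$.

Let $z_j$ be the weight that the returned mixture gives to models with $\theta_j\ne\sigma_j$, and let $\bar z$ be the average over blocks. By Eq. (7), the excess is at least $\bar z\tau g/(4\beta)=16\bar z\epsilon\tau$.

Suppose $q\le kK\beta/(96g^2)$. Fix a block $j$ and the other coordinates of $\sigma$. Abort the learner just before it would exceed $4q/k$ labels in this block. Let $n_i$ count its labels in cell $i$ of the block. Let $a_i$ be its final weight on $\{\theta_j=i\}$, with $a_i=0$ if it aborts.

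Write $\mathbf E_i$ for expectation when $\sigma_j=i$. Write $\mathbf E_0$ for expectation when every cell of the block has minority probability $\alpha+g$ and nothing else changes. Since $\mathrm{kl}(\alpha+g,\alpha)\le3g^2/\beta$, the chain rule and Pinsker's inequality give

$$\mathbf E_ia_i\le\mathbf E_0a_i+\sqrt{\frac{3g^2}{2\beta}\,\mathbf E_0n_i}.$$

We have $\sum_ia_i\le1$ and $\sum_in_i\le4q/k$. By Jensen's inequality, the average of $\mathbf E_ia_i$ over $i$ is at most $1/K+1/4\le1/2$.

In any run of the original learner, at most $k/4$ blocks receive more than $4q/k$ labels. Therefore $\mathbf E[1-\bar z]\le1/2+1/4$, which gives $\Pr(\bar z\ge1/8)\ge1/7$. On this event, the excess is at least $2\epsilon\tau$. By Lemma 2, a successful selecting learner must have

$$q>\frac{kK\beta}{96g^2}=\Omega\left(\frac{kK}{\beta\epsilon^2}\right).\qquad∎$$

### A.5 Proof of Thm. 4

**Part (a).** Put $v=h(\cdot,0)$, so that $\rho_0=\rho_1=|v(D)-v(D')|$. Let $V$ be uniform on $[\frac{1-w_-}2,\frac{1+w_-}2]$. Its distribution function $\phi(z)$ is $\frac12+(z-\frac12)/w_-$, clipped to $[0,1]$. It satisfies $\phi(1-z)=1-\phi(z)$.

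Consider the function

$$\psi(z)=\frac{z\,w_-w_+}{(1-z)w_++zw_-},\qquad z\in[0,1].$$

It is nonnegative and convex. Since $w_-+w_+=2w_-w_+$, we have $\psi(\frac12)=\frac12$ and $\psi'(\frac12)=1/w_-$. A convex function lies above its tangent, so $\phi\le\psi$. Equivalently,

$$(1-z)\,w_+\phi(z)\le z\,w_-\big(w_+-\phi(z)\big).\tag{8}$$

*The generator.* Given weights $p_t$, the generator $f_t$ draws one candidate per model and sorts the candidates by $v$. It returns the first candidate at which the cumulative weight reaches $V$.

In training round $t$, draw candidates for $C_t$ and an independent uniform threshold $U_t\in[0,1]$. Let $b_t(\theta)$ indicate that $U_t$ separates $v(\hat D_{t,\theta})$ from $v(D_t)$. Put $z_t=\sum_\theta p_t(\theta)b_t(\theta)$ and $\phi_t=\phi(z_t)$.

The candidates with $b_t(\theta)=1$ form one end of the sorted list. By the symmetry of $\phi$, the generator picks one of them with probability $\phi_t$. A uniform threshold separates two scores with probability equal to their distance. So Eq. (1) gives

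$$\mathbf E_t[w(A_t)\phi_t]=\mathbf{TD}_{\mathbb G}(f_t),\qquad\mathbf E_t[w(A_t)b_t(\theta)]=\mathbf{TD}_{\mathbb G}(\theta).\tag{9}$$

*The update.* Set $\gamma=\epsilon/3$ and $\eta=\gamma/w_+$. Start from uniform weights, and let $p_{t+1}(\theta)\propto p_t(\theta)(1+y_t(\theta))$, where

$$y_t(\theta)=\begin{cases}\eta w_+\phi_t&\text{if }b_t(\theta)=0,\\-\eta w_-(w_+-\phi_t)&\text{if }b_t(\theta)=1.\end{cases}$$

Return the uniform mixture $\hat f$ of $f_1,\dots,f_m$. No attribute is used. Since $w_-\le1\le w_+$, we have $|y_t|\le\gamma$. By Eq. (8), $\sum_\theta p_t(\theta)y_t(\theta)\le0$. The total unnormalized weight therefore never increases, and $\prod_t(1+y_t(\theta))\le|\Theta|$ for every $\theta$.

*The bound.* Let $\nu_t(\theta)=\mathbf E_t[1/(1+y_t(\theta))]$. The product $\prod_t[(1+y_t(\theta))\nu_t(\theta)]^{-1}$ has mean $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all $\theta$ satisfy

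$$\sum_t\big(1-\nu_t(\theta)\big)\le-\sum_t\ln\nu_t(\theta)\le\ln(|\Theta|^2/\delta).\tag{10}$$

This event does not involve the attribute.

If $b_t=0$, then $y_t/(1+y_t)\ge y_t/(1+\gamma)$. If $b_t=1$, then $y_t/(1+y_t)\ge y_t/(1-\gamma)$. In both cases, for every $W\in[w_-,w_+]$,

$$1-\frac1{1+y_t(\theta)}\ge\eta W\left(\frac{\phi_t}{1+\gamma}-\frac{w_+b_t(\theta)}{1-\gamma}\right).$$

Any attribute with minority proportion at least $\beta$ has its weights in this interval. Take $W=w(A_t)$ and apply $\mathbf E_t$. Eqs. (9) and (10) then give, for all $\theta$,

$$\mathbf{TD}_{\mathbb G}(\hat f)\le\frac{1+\gamma}{1-\gamma}\,w_+\mathbf{TD}_{\mathbb G}(\theta)+\frac{(1+\gamma)w_+\ln(|\Theta|^2/\delta)}{\gamma m}.$$

Substituting $\gamma=\epsilon/3$ and $w_+=1/(2\beta)$ proves (a).

**Part (b).** Besides the spare cell, use one cell in which each value of $Y$ has mass $\beta$. The two models answer $0$ and $1$ there. For a uniform bit $\sigma$, let $A=1$ in this cell exactly when $Y=\sigma$. The best risk is $\beta w_-$.

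The learner's observations are independent of $\sigma$. So, with probability at least $1/2$, its rule answers $\sigma$ with probability at most $1/2$. Its risk is then at least $\beta(w_-+w_+)/2=w_+\cdot\beta w_-$. Lemma 2 proves (b).

**Part (c).** Use $N$ cells of mass $\beta/N$, with $Y=0$ everywhere. Model $\theta$ errs exactly in cell $\theta$. A uniformly chosen cell $\sigma$ contains only the majority, and the other $N-1$ cells contain only the minority. Model $\sigma$ has risk $\beta w_-/N$, and every other model has risk $\beta w_+/N$.

The observations are independent of $\sigma$, so the returned mixture gives it expected weight $1/N$. With probability at least $1/2$, this weight is at most $2/N$. The ratio to the best risk is then at least $(1-2/N)w_+/w_-=(1-2/N)(1-\beta)/\beta$. Lemma 2 proves (c). ∎
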